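\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Stochastic Dual Coordinate Ascent with a Public Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of Stochastic Dual Coordinate Ascent (SDCA) assume that the data are fixed before the random indices are drawn. We ask what remains if the indices are drawn once, published, and then used for every data set. For ridge regression we determine the answer up to logarithmic factors. With $n$ examples and regularization $\lambda\ge 1/n$, the worst-case number of epochs needed for constant accuracy is of order $\lambda^{-2/3}$. This compares with $\tilde O(1)$ for a secret seed and with the bound $\tilde O(\lambda^{-2})$ for a cyclic order. We also treat smaller $\lambda$, prove an upper bound for general smooth losses, and prove a lower bound for hinge losses.
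\end{abstract}

\section{Introduction}

Given vectors $x_1,\ldots,x_n\in\reals^d$ with $\|x_i\|\le1$, convex losses $\phi_1,\ldots,\phi_n$, and $\lambda>0$, regularized loss minimization asks for the minimizer $w^*$ of
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(w^\top x_i)+\frac\lambda2\|w\|^2 .
\]
Its dual asks for a maximizer $\alpha^*$ of
\[
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,
\qquad w(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i .
\]
We write $\epsilon_D(\alpha)=D(\alpha^*)-D(\alpha)$. This is a lower bound on the duality gap $P(w(\alpha))-D(\alpha)$.

At step $t$, SDCA draws a uniform index $i_t$ and maximizes $D$ in that coordinate. An epoch is $n$ steps. Shalev-Shwartz and Zhang \cite{SZ} proved that the expected gap falls below $\epsilon$ within $\tilde O((n+1/(\lambda\gamma))\log(1/\epsilon))$ steps for $(1/\gamma)$-smooth losses, and within $\tilde O(n+1/(\lambda\epsilon))$ steps for $1$-Lipschitz losses. They also observed that cycling through one random ordering can be slower than these bounds allow.

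A random sequence of indices differs from such a cycle in two ways: it is irregular, and it is unpredictable. Which of the two does SDCA need? To separate them, we draw the sequence first and choose the data afterwards. We call this the \emph{public seed} model. It is the relevant model when a seed is hard-coded for reproducibility and the data come from someone who knows it, or from earlier runs that used it.

Both properties turn out to matter. Define
\[
\nu=\min\{n,1/\lambda\},\qquad k_*=(\nu/\lambda)^{1/3},
\]
so that $k_*=\lambda^{-2/3}$ when $\lambda\ge1/n$. The following statements hold with high probability over the sequence.
\begin{itemize}
\item For the squared loss, $\tilde O(n+1/\lambda+nk_*)$ steps reach constant accuracy on all data sets at once. In particular, publishing the seed costs only logarithmic factors when $\lambda\le n^{-2}$.
\item For $\lambda\ge n^{-2}$ and $\nu$ larger than a constant, some data set requires $\Omega(nk_*)$ steps. The preceding bound is therefore tight.
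\item For $(1/\gamma)$-smooth losses with $\lambda\gamma n\ge1$, $\tilde O(1+1/(\lambda\gamma))$ epochs suffice for all data sets and all such losses at once.
\item For hinge losses, some data set requires $\Omega(\min\{(\lambda\epsilon)^{-2/3},\sqrt n\})$ epochs to reach gap $\epsilon$.
\end{itemize}

\section{Related Work}

Analyses of randomized coordinate methods fix the instance and then average over the indices. This is true of \cite{SZ}, and of the work on random permutations by Lee and Wright \cite{LW} and by Li and Sun \cite{LS}. The last of these matches the rate of independent sampling for smooth strongly convex functions. Such results do not apply to an instance that depends on the indices. We know of no earlier analysis of a random order in that situation.

Bounds that hold for all data sets at once come from the theory of cyclic methods. After diagonal scaling, the dual Hessian of ridge regression has its spectrum in $[(1+1/(\lambda n))^{-1},\,1+\nu]$. Proposition~3.1 of Sun and Ye \cite{SY} then gives $\tilde O(k_*^3)$ epochs for $\lambda\le1$, with any permutation in each epoch. They also show that a cyclic order can lose a factor of order $n^2$ to random sampling, and Xiao, Xiao and Sun \cite{XXS} show the same for symmetric sweeps. Recent refinements for cyclic orders cover the Kaczmarz method \cite{YD} and SVM duals \cite{GI}. We reduce $k_*^3$ to its cube root for typical random sequences. Our subject is SDCA as it is actually run, and we do not try to design the best deterministic order.

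With a public seed, SDCA is a deterministic algorithm. Woodworth and Srebro \cite{WS} proved that deterministic finite-sum methods need $\Omega(\lambda^{-1/2})$ passes. Their components are not losses of a single linear predictor. Our lower bound is specific to SDCA, but it uses ordinary ridge regression and is polynomially larger. Adversaries who see an algorithm's random bits have been studied for data streams \cite{Ajtai}. In data ordering attacks \cite{Shumailov} the roles are the reverse of ours, since the adversary chooses the order.

Several of our tools are borrowed. Covers built from a mistake bound are due to Zhang \cite{Zhang02}. Multiplicative uniform bounds obtained from $\ell_\infty$ covers at many scales appear in \cite{SST,HR}. Turning a vector almost without loss by many small projections is a classical device \cite{AV,KM}.

The table gives the number of epochs needed for constant accuracy with the squared loss, for $n^{-2}\le\lambda\le1$ and up to logarithmic factors.
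\begin{center}
\begin{tabular}{l|c|c|c}
Method & data chosen & epochs & at $\lambda=1/n$\\ \hline
SDCA \cite{SZ} & before the seed & $O(1+\frac1{\lambda n})$ & $1$\\
Accelerated gradient descent & at any time & $O(\lambda^{-1/2})$ & $n^{1/2}$\\
Cyclic order or arbitrary permutations \cite{SY} & at any time & $O(k_*^3)$ & $n^2$\\
SDCA (this paper) & after the seed & $\Theta(k_*)$ & $n^{2/3}$\\ \hline
\end{tabular}
\end{center}

\section{Basic Results}

We analyze the procedure of \cite{SZ} without modification.
\begin{center}
\fbox{\begin{minipage}{0.8\linewidth}
\centerline{\textbf{\texttt{Procedure SDCA}}$(\alpha^{(0)};i_1,\ldots,i_T)$}
\smallskip
\textbf{For} $t=1,\ldots,T$: obtain $\alpha^{(t)}$ from $\alpha^{(t-1)}$ by maximizing $D$ in coordinate $i_t$.\\
\textbf{Return} an iterate, or an average of iterates.
\end{minipage}}
\end{center}
In SDCA the indices are independent and uniform. In SDCA-Perm each epoch is an independent uniform permutation. Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We assume $n\ge2$ and $\delta\in(0,1/2]$, and put
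\[
k=T/n,\qquad \Lambda=\log(nT/\delta).
\]
The two theorems of this section concern the squared loss $\phi_i(a)=\frac12(a-y_i)^2$.

\begin{theorem}\label{thm:upper}
Fix $n,T,\delta$, and draw the indices as in SDCA or SDCA-Perm. With probability at least $1-\delta$, the following holds simultaneously for all $d$, all $\lambda>0$, all data $(x_i,y_i)$ with $\|x_i\|\le1$, and all $\alpha^{(0)}$:
\[
\epsilon_D(\alpha^{(T)})\le\epsilon_D(\alpha^{(0)})\,
\exp\left(1-\frac{c}{\Lambda^{16}}\min\left\{\frac{k}{1+1/(\lambda n)},\ \Big(\frac{k}{k_*}\Big)^3\right\}\right).
\]
\end{theorem}

\begin{remark}\label{rem:gap}
For $(1/\gamma)$-smooth losses, $P$ is $(\lambda+1/\gamma)$-smooth and $\frac\lambda2\|w(\alpha)-w^*\|^2\le\epsilon_D(\alpha)$. Hence the duality gap is at most $(2+\frac1{\lambda\gamma})\epsilon_D(\alpha)$. If $|y_i|\le1$ and $\alpha^{(0)}=0$, Theorem~\ref{thm:upper} gives a gap of $\epsilon\le1$ after
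\[
\tilde O\Big(\big(n+\tfrac1\lambda\big)\log\tfrac{2+1/\lambda}{\epsilon}+nk_*\log^{1/3}\tfrac{2+1/\lambda}{\epsilon}\Big)
\]
steps, where $\tilde O$ hides a power of $\Lambda$. We have not optimized that power.
\end{remark}

\begin{theorem}\label{thm:lower}
Let $\lambda\ge n^{-2}$ and $\nu\ge C$, and draw the indices as in SDCA. With probability at least $1-\exp(-c\nu^{1/3})$, there is a data set with $\|x_i\|\le1$, $y_i\in\{0,1\}$ and $d\le Ck_*$ that has the following property. If $\alpha^{(0)}=0$ and $T\le cnk_*$, then every $\alpha$ in the convex hull of $\alpha^{(0)},\ldots,\alpha^{(T)}$ satisfies $\epsilon_D(\alpha)\ge1/20$.
\end{theorem}

\begin{remark}
In the range of Theorem~\ref{thm:lower} we have $nk_*\ge\max\{n,1/\lambda\}$, so the two theorems match. At $\lambda=1/n$, the data set of Theorem~\ref{thm:lower} stalls SDCA for $\Omega(n^{2/3})$ epochs. By \cite{SZ}, a fresh seed solves the same data set to constant accuracy in $O(\log n)$ epochs.
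\end{remark}

\begin{remark}
Here is an informal account of the exponent when $\lambda n\ge1$. The adversary steers $w$ through about $k$ orthogonal directions. An example with a component $\pm k^{-1/2}$ in each direction can be made to look optimal at all of its visits, provided that $\|w\|^2\approx k$. Each change of direction is carried out by about $n/k$ other examples, whose dual variables move by about $\lambda k^{3/2}$. This gains about $\lambda^2k^2$ in the dual objective. The total gain $\lambda^2k^3$ is small until $k\approx\lambda^{-2/3}$.
\end{remark}

\section{General Smooth and Lipschitz Losses}

With the squared loss, a coordinate that hardly moves has seen almost the same prediction at successive visits. This fails for losses such as the smoothed hinge, whose dual variables can rest on a boundary. A different argument still shows that SDCA with a public seed needs no more passes, up to logarithmic factors, than the standard bound for gradient descent.

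\begin{theorem}\label{thm:smooth}
Fix $n,T,\delta$ and $\lambda,\gamma$ with $\lambda\gamma n\ge1$, and draw the indices as in SDCA or SDCA-Perm. With probability at least $1-\delta$, the following holds simultaneously for all $d$, all $\|x_i\|\le1$, all convex $(1/\gamma)$-smooth losses, and all dual feasible $\alpha^{(0)}$:
\[
\epsilon_D(\alpha^{(T)})\le\epsilon_D(\alpha^{(0)})\,
\exp\left(1-\frac{c}{\Lambda^{12}}\cdot\frac{k}{1+1/(\lambda\gamma)}\right).
\]
\end{theorem}

The guarantee of \cite{SZ} for Lipschitz losses also depends on secrecy.

\begin{theorem}\label{thm:hinge}
Let $0<\epsilon\le1/5$, assume that $k_0=\min\{(\lambda\epsilon)^{-2/3},\sqrt n\}\ge C$, and draw the indices as in SDCA. With probability at least $1-\exp(-c\sqrt n)$, there are vectors $\|x_i\|\le1$ and losses $\phi_i(a)=\max\{0,b_i-a\}$ with $b_i\in[0,1]$ that have the following property. If $\alpha^{(0)}=0$ and $T\le cnk_0$, then every $\alpha$ in the convex hull of $\alpha^{(0)},\ldots,\alpha^{(T)}$ satisfies $\epsilon_D(\alpha)\ge\epsilon$.
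\end{theorem}

\begin{remark}
We do not claim that these two theorems are tight. For general smooth losses, the exponent of $1/(\lambda\gamma)$ lies between $2/3$ and $1$. For Lipschitz losses we prove no upper bound. Both of our lower bounds are for independent sampling. They concern the dual sub-optimality, and hence the duality gap used for stopping, but not the primal sub-optimality.
\end{remark}

\section{Proofs}

For $(1/\gamma)$-smooth losses we use the variables
\[
q=\frac1{\lambda\gamma n},\qquad z_i=\sqrt q\,x_i,\qquad e=\sqrt\gamma\,(\alpha-\alpha^*),\qquad v=\sum_ie_iz_i .
\]
Expanding $D$ around $\alpha^*$ gives
\[
F:=n\,\epsilon_D(\alpha)=\sum_i\psi_i(e_i)+\tfrac12\|v\|^2,
\]
where $\psi_i(a)=\phi_i^*(-\alpha_i^*-a/\sqrt\gamma)-\phi_i^*(-\alpha_i^*)+a\,x_i^\top w^*/\sqrt\gamma$. Each $\psi_i$ is $1$-strongly convex and has minimum $\psi_i(0)=0$. The value of $F$ never increases. Immediately after coordinate $i$ is updated, $-z_i^\top v\in\partial\psi_i(e_i)$.

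For the squared loss, $\gamma=1$ and $\psi_i(a)=a^2/2$. Then $F=\frac12\|e\|_A^2=\frac12e^\top Ae$, where $A=I+(z_i^\top z_{i'})_{i,i'}$. An update of coordinate $i$ sets $(Ae)_i=e_i+z_i^\top v$ to zero.

We generate the indices by giving each example a random set of times, called its \emph{rings}, and listing the rings in increasing order. Independent Poisson processes of equal rate produce independent uniform indices. Our events involve the ring times, but each of them implies a property of the index sequence alone.

We repeatedly use the following Chernoff bound. If $X$ is a sum of independent indicators, then each of the inequalities
\begin{equation}\label{eq:chernoff}
X\le2\E X+u,\qquad \E X\le2X+2u
\end{equation}
fails with probability at most $e^{-u}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

We cut the run into $m$ blocks. The adversary can spoil any one block, but must use the same $n$ vectors in all of them. The first two lemmas show that the total damage is of order $n+m$, although there are $nm$ samples.

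Let $\Phi$ be a finite subset of a Euclidean unit ball. Let $\mathcal F$ be the class of functions
\[
f(i,j,\xi)=x_i^\top U_j\xi,\qquad (i,j,\xi)\in[n]\times[m]\times\Phi,
\]
where $d$ is arbitrary, $x_i\in\reals^d$, $\|x_i\|\le1$, and the matrices $U_j$ have Frobenius norm at most $1$.

\begin{lemma}\label{lem:cover}
For $\tau\in(0,1]$, the class $\mathcal F$ has a $\tau$-cover $\mathcal N_\tau$ in the supremum norm with
\[
\log|\mathcal N_\tau|\le C(n+m)\,\tau^{-2}\log(2nm|\Phi|)\log(2/\tau).
\]
\end{lemma}
\begin{proof}
Let $\eta=\tau/3$. For each $j$, start from $\tilde U_j=0$. While some $(i,\xi)$ has $|x_i^\top(U_j-\tilde U_j)\xi|>\eta$, add $\pm\eta x_i\xi^\top$ to $\tilde U_j$, with the sign of the discrepancy. Each addition lowers $\|U_j-\tilde U_j\|_F^2$ by at least $\eta^2$. We therefore end with a sum $\tilde U_j=\sum_l\pm\eta\,x_{i_l}\xi_l^\top$ of at most $\eta^{-2}$ terms, and $\|\tilde U_j\|_F\le2$.

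The $n+m|\Phi|$ vectors $x_i$ and $\tilde U_j\xi$ have norm at most $2$. By the Johnson--Lindenstrauss lemma \cite{JL}, some linear map $J$ into dimension $d'=O(\eta^{-2}\log(2nm|\Phi|))$ changes all their inner products and squared norms by at most $\eta$. Round $Jx_i$ to a point $\hat x_i$ of a fixed $(\eta^2/5)$-net of the ball of radius $2$ in $\reals^{d'}$. Rounding changes each inner product $(Jx_i)^\top(Jx_{i'})$ by at most $\eta^2$. Hence
\[
\hat f(i,j,\xi)=\sum_l\pm\eta\,(\hat x_i^\top\hat x_{i_l})(\xi_l^\top\xi),
\]
where the sum runs over the terms of $\tilde U_j$, is within $3\eta$ of $f$. There are at most $(C/\eta^2)^{nd'}$ choices of the $\hat x_i$, and at most $(2n|\Phi|+1)^{m/\eta^2}$ choices of the lists of terms.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\xi_{ij}$ be independent random elements of $\Phi$. For a fixed function $f$, put $\hat S(f)=\sum_{i,j}f(i,j,\xi_{ij})^2$ and $S(f)=\E\hat S(f)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
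\[
\max\{\hat S(f)-96S(f),\ S(f)-96\hat S(f)\}\le C(n+m)\log^3(2nm|\Phi|/\delta).
\]
\end{lemma}
\begin{proof}
Let $\tau$ range over $1,\frac12,\frac14,\ldots$, stopping at the first value that is at most $(nm)^{-1/2}$. Let $N$ be the number of these values, and put $u_\tau=\log(2N|\mathcal N_\tau|/\delta)$. With probability at least $1-\delta$, both inequalities \eqref{eq:chernoff} hold with $u=u_\tau$ for all the counts
\[
X=\#\{(i,j):|\hat f(i,j,\xi_{ij})|\ge2\tau\},\qquad \hat f\in\mathcal N_\tau .
\]
If $\hat f$ is within $\tau$ of $f$, then $\{|f|\ge3\tau\}\subseteq\{|\hat f|\ge2\tau\}\subseteq\{|f|\ge\tau\}$. So the observed count of $\{|f|\ge3\tau\}$ is at most twice the expected count of $\{|f|\ge\tau\}$ plus $2u_\tau$. The same holds with ``observed'' and ``expected'' exchanged. Since $|f|\le1$,
\[
f^2\le\frac9{nm}+36\sum_\tau\tau^2\,\one[|f|\ge3\tau],
\qquad \sum_\tau\tau^2\,\one[|f|\ge\tau]\le\tfrac43f^2 .
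\]
Both differences in the statement are therefore at most $9+72\sum_\tau\tau^2u_\tau$. Lemma~\ref{lem:cover} bounds this sum.
\end{proof}

\paragraph{Blocks.}
Let $K=\lceil C\Lambda\rceil$ and $m=\lfloor k/K\rfloor$. If $m=0$, the theorem follows from the monotonicity of $F$, so assume $m\ge1$. Each block is a copy of $(0,1]$. In block $j$, example $i$ rings at the times $s_{ijl}$ with $l\le N_{ij}$. All these variables are independent.
\begin{itemize}
\item For SDCA, $N_{ij}$ is Poisson with mean $K/3$, and $s_{ij1},s_{ij2},\ldots$ are uniform.
\item For SDCA-Perm, $N_{ij}=2$, and $s_{ij1},s_{ij2}$ are uniform on the first and second halves of the block. The remaining $s_{ijl}$ are uniform and unused.
\end{itemize}
In both cases each $s_{ijl}$ has density at most $2$, and
\begin{equation}\label{eq:pair}
\E(f(s_{ij1})-f(s_{ij2}))^2\ge2\int_0^1f^2\qquad\text{whenever }\int_0^1f=0 .
\end{equation}
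For SDCA this is an equality. For SDCA-Perm, let $f$ have means $\pm\mu$ and variances $V_1,V_2$ on the two halves. The two sides are then $V_1+V_2+4\mu^2$ and $V_1+V_2+2\mu^2$.

Divide each block into $2^L$ equal cells, where $L=\lceil\log_2(3mn^2K^2/\delta)\rceil=O(\Lambda)$. With probability at least $1-2\delta/3$,
\begin{equation}\label{eq:event}
2\le N_{ij}\le K\ \text{ for all }i\le n,\ j\le m,\quad\text{and no cell contains two rings.}
\end{equation}
On this event the $m$ blocks use at most $T$ steps. Within a block, let $e(s)$ and $v(s)$ be the values at the end of the cell containing $s$. At a ring, these are the values immediately after its update.

For a dyadic interval $I$ of length $2^{-\ell}$ with $0\le\ell<L$, let $H_I$ equal $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere. Every $\reals^d$-valued function that is constant on cells and has mean zero can be written as $g=\sum_Ig_IH_I$. Define
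\[
\bar z_i=\frac{z_i}{\sqrt{A_{ii}}},\qquad |g|^2=\sum_I\|g_I\|^2,\qquad Q(g)=\int_0^1\sum_i(\bar z_i^\top g(s))^2\,ds .
\]
Note that $\|\bar z_i\|^2\le r:=q/(1+q)$. Call block $j$ \emph{$\beta$-regular} if every such $g$ satisfies
\begin{align}
\sum_i\sum_{l\le K}(\bar z_i^\top g(s_{ijl}))^2&\le192K\,Q(g)+\beta|g|^2,\label{eq:R1}\\
Q(g)&\le48\sum_i\big(\bar z_i^\top(g(s_{ij1})-g(s_{ij2}))\big)^2+\beta|g|^2.\label{eq:R2}
\end{align}
The key lemma turns regularity into progress. Its proof is deterministic.

\begin{lemma}\label{lem:block}
Assume \eqref{eq:event}. If a $\beta$-regular block takes $F$ from $F_{\rm in}$ to $F_{\rm out}$, then
\[
F_{\rm out}\le C(1+q)K^2(1+L\beta^2)\,(F_{\rm in}-F_{\rm out}).
\]
\end{lemma}
\begin{proof}
Write the change of $e_i$ at a ring as $\sigma/\sqrt{A_{ii}}$. This ring adds $\sigma\bar z_i$ to $v$ and lowers $F$ by $\sigma^2/2$. Put $\Delta=\sum\sigma^2=2(F_{\rm in}-F_{\rm out})$, and let $\omega_i$ be the sum of $|\sigma|$ over the rings of $i$. Then
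\begin{equation}\label{eq:omega}
\sum_i\omega_i^2\le K\Delta,\qquad |e_i(s)-e_i(s')|/\sqrt{A_{ii}}\le\omega_i\quad\text{for all }s,s' .
\end{equation}
Take $g=v-\int_0^1v$ and $Z=K\Delta+Q(g)+\beta|g|^2$.

At every ring of $i$ we have $z_i^\top v=-e_i$. Thus \eqref{eq:R2} and \eqref{eq:omega} give $Q(g)\le48K\Delta+\beta|g|^2$, and so
\begin{equation}\label{eq:Z}
Z\le49K\Delta+2\beta|g|^2 .
\end{equation}

Next we bound $|g|^2$. The coefficient $g_I=|I|^{-1}\int vH_I$ is a combination of the jumps $\sigma\bar z_i$ that occur in $I$, with weights in $[0,\frac12]$. Let $g^\ell$ be the part of $g$ that comes from intervals of length $2^{-\ell}$. It equals $\pm g_I$ on each such $I$. Taking the inner product of each of these combinations with $g_I$ gives
\[
|g^\ell|^2\le\sum_{\text{rings }(i,s)}|\sigma|\,|\bar z_i^\top g^\ell(s)|
\le\sqrt{\Delta\,\big(192K\,Q(g^\ell)+\beta|g^\ell|^2\big)},
\]
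where the second step uses Cauchy--Schwarz and \eqref{eq:R1}. Both $Q$ and $|\cdot|^2$ are additive over the levels. Summing over $\ell$ therefore gives $|g|^2\le\sqrt{192LK\Delta Z}$. Together with \eqref{eq:Z}, this yields
\[
Z\le CK(1+L\beta^2)\Delta .
\]

Finally, $(Ae)_i$ vanishes at $s_{ij1}$, so
\[
\frac{(Ae(s))_i}{\sqrt{A_{ii}}}=\frac{e_i(s)-e_i(s_{ij1})}{\sqrt{A_{ii}}}+\bar z_i^\top g(s)-\bar z_i^\top g(s_{ij1}).
\]
Square, sum over $i$, and integrate over $s$. By \eqref{eq:omega} and \eqref{eq:R1}, the result is at most $CKZ$. Since $A\succeq I$ and $A_{ii}\le1+q$,
\[
2F_{\rm out}\le\int_0^1\|Ae(s)\|^2ds\le C(1+q)KZ. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vector $H(s)=(H_I(s))_I$ has norm $\sqrt L$. Apply Lemma~\ref{lem:uniform} with $\xi_{ij}=H(s_{ijl})/\sqrt L$ for each $l\le K$, and once more with $\xi_{ij}=(H(s_{ij1})-H(s_{ij2}))/(2\sqrt L)$. Use failure probability $\delta/(3K+3)$ each time, and note that $|\Phi|\le4^L$. With probability at least $1-\delta$, all these conclusions and \eqref{eq:event} hold. This event involves neither $\lambda$ nor the data.

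Now take any instance, and use $\bar z_i/\sqrt r$ as the vectors in $\mathcal F$. Consider $\hat S-96S$ in each of the first $K$ applications, and $S-96\hat S$ in the last. Each is a sum over blocks in which the term of block $j$ is a quadratic form in $U_j$. Its maximum over $\|U_j\|_F\le1$ is nonnegative. Since the $U_j$ may be chosen separately, these maxima add up to at most $C(n+m)\Lambda^3$. Hence for at least half of the blocks, the $K+1$ maxima add up to at most $CK(1+n/m)\Lambda^3$.

In such a block, take $U_j$ with columns $g_I/|g|$. The density bound gives \eqref{eq:R1}, and \eqref{eq:pair} gives \eqref{eq:R2}, with
\[
\beta=Cr(1+n/m)\Lambda^5 .
\]
We have $r\le1$ and $(1+q)r^2n^2=\lambda^{-2}/(1+q)\le k_*^3$. By Lemma~\ref{lem:block}, each of these blocks divides $F$ by at least
\[
1+\frac{c}{\Lambda^{13}\,(1+q+k_*^3/m^2)} .
\]
There are at least $m/2$ of them, and $m\ge ck/\Lambda$. The theorem follows.
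\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

We keep the blocks and cells of the previous proof and assume \eqref{eq:event}. Put $\kappa=nq=1/(\lambda\gamma)$, and recall that $q\le1$. Let $G$ be a power of two in $[C_1\Lambda^5,2C_1\Lambda^5]$, where $C_1$ is a large constant. Put $m'=\lceil16(1+\kappa)KG\rceil$ and $m_0=Gm'$. A \emph{stretch} consists of one initial block followed by $m'$ groups of $G$ blocks.

We show that, with probability at least $1-\delta/(3T)$, a given stretch halves $F$ on every instance. A stretch uses $O((1+\kappa)\Lambda^{12})$ epochs, so a union bound over the complete stretches proves the theorem.

Suppose that a stretch fails to halve $F$ on some instance. Rescale $e$, $v$ and the $\psi_i$ so that $F=1$ after the initial block. This preserves $1$-strong convexity. During the remaining $m_0$ blocks, $F\in[\frac12,1]$ and $|z_i^\top v|\le Y:=\sqrt{2q}$. The value of $F$ is at most $2$ during the initial block, where every coordinate is updated. Hence $\psi_i$ has a subgradient of size at most $2Y$ at every later value of $e_i$. It follows that $|e_i|\le2Y$ and $\psi_i(e_i)\le4Y^2$.

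\paragraph{Progress of one step.}
An update that takes $(e_i,v)$ to $(e_i^+,v^+)$ lowers $F$ by at least
\[
\psi_i(e_i)-\psi_i(e_i^+)+(e_i-e_i^+)z_i^\top v^+ .
\]
Since $-z_i^\top v^+\in\partial\psi_i(e_i^+)$, this is at least $\frac12(e_i^+-e_i)^2$. It is also at least $\psi_i(e_i)+e_iz_i^\top v^+$, because $\psi_i(0)=0$.

Let $e_{ij}$ and $v_j$ be the values at the start of block $j$, and let $v_j(s)$ be the path in that block. Define
\[
f(i,j,s)=\psi_i(e_{ij})+e_{ij}z_i^\top v_j(s),\qquad f^-(i,j,s)=f(i,j,s)-e_{ij}^2/4 .
\]
Then $f\le12q$. Let $s_{ij}$ be the first ring of $i$ in block $j$, with $s_{ij}=1$ if there is none. These variables are independent and identically distributed. The second bound on the progress gives
\begin{equation}\label{eq:observed}
\sum_{i,j}\max\{0,f(i,j,s_{ij})\}\le1 .
\end{equation}

The first bound shows that the squared changes of the $e_i$ add up to at most $2$. By Cauchy--Schwarz, the squared path lengths of $v$ in the $m'$ groups add up to at most $2\kappa KG$. So at least half of the groups have path length at most $\frac12$. Let $\mathcal J$ be the set of blocks in these groups. For $j\in\mathcal J$ and every $s$, the inequality $\psi_i(a)\ge a^2/2$ gives
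\begin{equation}\label{eq:population}
\sum_if^-(i,j,s)\ge\tfrac12\sum_i\psi_i(e_{ij})+\tfrac12\|v_j\|^2-\tfrac12\|v_j(s)-v_j\|^2\ge\tfrac18 .
\end{equation}
We show that \eqref{eq:observed} and \eqref{eq:population} are incompatible.

\paragraph{A cover.}
Let $\theta$ range over the $O(\Lambda)$ values $2^l/(100n)\le4q$ with $l\ge0$. For each $\theta$ we approximate $f$ by a function from a finite family that does not depend on the instance.

On a group of path length at most $\frac12$, expand $v$ in the constant function and the Haar functions of the whole group. There are $O(\Lambda)$ levels, and the squared norms of the coefficients on each level add up to $O(1)$. Hence $z_i^\top v(s)=\sqrt q\,x_i^\top U\xi(s)$, where the $\xi(s)$ are fixed unit vectors and $\|U\|_F=O(\Lambda)$. Lemma~\ref{lem:cover}, applied with $m'$ matrices, gives approximations $\hat y(i,j,s)\in[-Y,Y]$ to $z_i^\top v_j(s)$ with error at most $\sqrt\theta/2$ for $j\in\mathcal J$. They are specified by $O(\Lambda^4q(n+m')/\theta)$ bits.

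Put $b_{ij}=\psi_i(e_{ij})-e_{ij}^2/8$. The pairs $(b_{ij},Ye_{ij})$ have size $O(q)$. By the subgradient bound and Cauchy--Schwarz, their total variation in $j$, summed over $i$, is $O(Y\sqrt{nKm_0})=O(\sqrt{\kappa Km_0})$. For each $i$, store this pair rounded to a grid of mesh $\theta/8$, and refresh it only when an entry becomes wrong by more than $\theta/4$. Each refresh uses up at least $\theta/8$ of the variation. The resulting approximations $\hat b_{ij},\hat e_{ij}$ are specified by $O(\Lambda(n+\sqrt{\kappa Km_0}/\theta))$ bits.

Let $\hat f=\hat b+\hat e\hat y$ for $j\in\mathcal J$, and $\hat f=0$ otherwise. Specifying $\mathcal J$ takes $m'$ bits. Since $|e_{ij}|\sqrt\theta/2\le e_{ij}^2/8+\theta/2$, we have
\[
f^--\theta\le\hat f\le f+\theta\qquad\text{for }j\in\mathcal J .
\]
Apply the second inequality of \eqref{eq:chernoff} to $\#\{(i,j):\hat f(i,j,s_{ij})\ge2\theta\}$, for every $\theta$ and every possible $\hat f$. With probability at least $1-\delta/(3T)$, all these inequalities hold with a value $u=u_\theta$ that satisfies
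\[
\theta u_\theta\le C\Lambda^4(\kappa+m'+\sqrt{\kappa m_0}).
\]

\paragraph{Conclusion.}
On this event, and over $j\in\mathcal J$, the expected count of $\{f^-\ge3\theta\}$ is at most twice the observed count of $\{f\ge\theta\}$ plus $2u_\theta$. Here the expectation is taken with the function $f^-$ held fixed. Moreover,
\[
f^-\le\frac3{100n}+6\sum_\theta\theta\,\one[f^-\ge3\theta],\qquad
\sum_\theta\theta\,\one[f\ge\theta]\le2\max\{0,f\}.
\]
The $s_{ij}$ have a common law, so \eqref{eq:population} and \eqref{eq:observed} give
\[
\frac{m_0}{16}\le\frac{3m_0}{100}+24+C\Lambda^5(\kappa+m'+\sqrt{\kappa m_0}).
\]
Each of $1$, $\kappa$, $m'$ and $\sqrt{\kappa m_0}$ is at most $m_0/G$. For large $C_1$ this is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:hinge}}\label{sec:hinge}

We begin with a setup that serves both lower bounds. Let $n$ be large, and let the examples ring according to independent Poisson processes of rate $1/8$ on $\reals$. Only rings at positive times are updates. \emph{Phase} $j$ is the interval $(j,j+1]$. For an integer $p$ to be chosen, \emph{cell} $\ell$ is now the interval $((\ell-1)/p,\ell/p]$. We follow the run for $M$ phases, where $1\le M\le n$.

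Fix a set $B$ of $2\lfloor n/8\rfloor\ge n/5$ examples, called \emph{sleepers}. With probability at least $1-e^{-cn}$, the interval $(0,M]$ contains at least $nM/16$ rings, and for every $j=0,\ldots,M$ at most half of the sleepers ring in $(j-1,j+1]$. We can then choose signs $\chi_{ij}$ such that $\sum_{i\in B}\chi_{ij}=0$, and $\chi_{ij}=1$ whenever $i$ rings in $(j-1,j+1]$. With orthonormal vectors $u_j$, set
\begin{equation}\label{eq:sleepers}
x_i=\frac1{\sqrt{M+1}}\sum_{j=0}^M\chi_{ij}u_j\quad(i\in B),\qquad\text{so that}\quad\sum_{i\in B}x_i=0 .
\end{equation}
A sleeper that rings in phase $j$ has $\chi_{ij}=\chi_{i,j+1}=1$.

Other examples, called \emph{drivers}, will steer the predictor. A \emph{task} of index $j$ is a set of one or two cells in $W_j=(j-1,j+4]$. An example \emph{fits} the task if it rings exactly once in each of these cells and nowhere else in $W_j$.

\begin{lemma}\label{lem:staff}
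Fix a set of at least $n/2$ examples, and $N$ tasks with $\rho\in\{1,2\}$ cells each. Assume that tasks of the same index are distinct. If $Nh\le n/40$ and $\mu:=n/(2560p^\rho)\ge2h$, then with probability at least $1-Ne^{-\mu/8}$ we can assign $h$ fitting examples from the set to every task, using no example twice.
\end{lemma}
\begin{proof}
Form five pools of $\lfloor n/10\rfloor$ examples. Process the indices in increasing order, serving index $j$ from pool $j\bmod5$. The windows $W_j$ of one pool are disjoint, so its rings in $W_j$ are independent of all earlier choices. At least $n/20$ examples in the pool are unused. Each of them fits a given task independently with probability $(8p)^{-\rho}e^{-5/8}\ge1/(128p^\rho)$. Fewer than $\mu/2$ of them fit with probability at most $e^{-\mu/8}$. No example fits two tasks of the same index.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hinge}]
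For a small constant $c_0$, put
\[
M=\lfloor c_0k_0\rfloor,\qquad p=4M,\qquad R=10\epsilon\sqrt{M+1},\qquad h=\lceil2\lambda nR/p\rceil .
\]
Then $\lambda RM\le15c_0^{3/2}$ and $\lambda R^2\le40c_0^{3/2}$.

Call the first $n_0=\lfloor n/4\rfloor$ distinct examples drawn \emph{starters}. Give them $b_i=1$ and $x_i=(\lambda nR/n_0)u_0$. For small $c_0$ we have $\|x_i\|\le1$ and $R\|x_i\|\le1$. Each starter therefore moves to $\alpha_i=1$ at its first visit, and stays there as long as $\|w\|\le R$. When the last starter is first drawn, $w=Ru_0$. Call this moment time $0$. The later indices are independent of the earlier ones, and we generate them by the Poisson processes above.

Choose the sleepers among the remaining examples, and give them $b_i=5\epsilon$. Make each cell in $(0,M]$ a task whose index is its phase. There are $N=Mp$ tasks, and
\[
Nh\le2\lambda nRM+4M^2\le(30c_0^{3/2}+4c_0^2)n .
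\]
For small $c_0$, Lemma~\ref{lem:staff} applies to the examples that are neither starters nor sleepers, and it fails with probability at most $e^{-c\sqrt n}$. A driver of the $l$th cell of phase $j$ gets $b_i=0$ and
\[
x_i=-\sin\theta_l\,u_j+\cos\theta_l\,u_{j+1},\qquad\theta_l=\pi l/(2p).
\]
Unused examples get $b_i=0$ and a unit vector orthogonal to all the $u_j$. They never move.

We claim that at the end of this cell
\[
w=R\cos^{jp+l}\!\big(\tfrac\pi{2p}\big)\,(\cos\theta_l\,u_j+\sin\theta_l\,u_{j+1}),
\]
and that during the cell $w$ stays on the segment from its previous value to this one. Along the claimed path, $R/2\le\|w\|\le R$, because $\cos^{Mp}(\pi/(2p))\ge e^{-\pi^2/16}>\frac12$. We verify the claim by induction over the rings.
\begin{itemize}
\item A driver of the current cell moves $w$ along $x_i$ towards the hyperplane $x_i^\top w=0$. It stops on reaching the hyperplane or after a distance of $1/(\lambda n)$. The total distance is at most $R\sin(\pi/(2p))\le h/(\lambda n)$, so the $h$ drivers complete the projection.
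\item Any other ring of a driver of index $j$ lies outside $W_j$. There $w$ is orthogonal to $u_j$ and $u_{j+1}$, so $x_i^\top w=b_i$ and nothing moves.
\item At a ring of a sleeper in phase $j$, the two nonzero coordinates of $w$ are nonnegative. Hence $x_i^\top w=(u_j+u_{j+1})^\top w/\sqrt{M+1}\ge R/(2\sqrt{M+1})=b_i$, and $\alpha_i$ stays at $0$.
\end{itemize}
Thus all sleepers have $\alpha_i=0$ for at least $nM/16$ steps. For any $\alpha$ in the convex hull of these iterates, \eqref{eq:sleepers} gives $D(\alpha+\one_B)-D(\alpha)=5\epsilon|B|/n\ge\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

With the squared loss, a driver gives back its displacement at its next visit, so we must plan that visit as well. We construct an approximate run, and use the following lemma to show that the true run stays near it.

\begin{lemma}\label{lem:shadow}
Let $e^{(t)}$ be the run of the algorithm with the squared loss. Let $\tilde e^{(t)}$ be any sequence that changes only coordinate $i_t$ at step $t$. Then
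\[
\|e^{(T)}-\tilde e^{(T)}\|_A^2\le\|e^{(0)}-\tilde e^{(0)}\|_A^2+\sum_{t=1}^T\frac{(A\tilde e^{(t)})_{i_t}^2}{A_{i_ti_t}} .
\]
\end{lemma}
\begin{proof}
Step $t$ applies the $A$-orthogonal projection $\Pi$ whose kernel is the $i_t$th coordinate axis. Since $\Pi\tilde e^{(t)}=\Pi\tilde e^{(t-1)}$,
\[
e^{(t)}-\tilde e^{(t)}=\Pi(e^{(t-1)}-\tilde e^{(t-1)})-(I-\Pi)\tilde e^{(t)} .
\]
The two terms are $A$-orthogonal. The squared norm of the second is the $t$th summand.
\end{proof}

We use the setup of Section~\ref{sec:hinge}, with a small constant $c_0$ and
\[
M=\lfloor c_0k_*\rfloor,\qquad p=2\lceil\nu/k_*\rceil,\qquad R=\sqrt{(M+1)/q},\qquad h=\lceil1/q\rceil .
\]
The hypotheses give $\nu^{2/3}\le k_*\le\nu\le1/\lambda$ and $1\le M\le n$. Also $\nu(1+q)\ge1/\lambda$. Therefore
\begin{equation}\label{eq:params}
p\le4\nu/k_*\le4\nu^{1/3},\qquad h\le2n/\nu,\qquad p^2(1+q)\ge k_*,\qquad R^2\le2nM/k_* .
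\end{equation}

\paragraph{The target path.}
Let $u_j,u'_j$ for $j\in\mathbb Z$ be orthonormal, and let $E_j=\mathrm{span}(u_j,u'_j,u_{j+1})$. Only $O(M)$ of these vectors will occur in the data. For $s\in[j,j+1]$ and $\theta=\pi(s-j)/2$, define
\[
\Gamma(s)=R\big(\cos^2\theta\,u_j+\sqrt2\sin\theta\cos\theta\,u'_j+\sin^2\theta\,u_{j+1}\big).
\]
This path has constant norm $R$ and speed $\pi R/\sqrt2<3R$. Put $\Gamma_\ell=\Gamma(\ell/p)$ and $\Delta_\ell=\Gamma_\ell-\Gamma_{\ell-1}$. Then
\begin{equation}\label{eq:tangent}
\|\Delta_\ell\|\le3R/p,\qquad\Delta_\ell^\top\Gamma_\ell=\tfrac12\|\Delta_\ell\|^2 .
\end{equation}

\paragraph{Jobs.}
A \emph{job} $(a,b,V)$ adds the vector $V$ in cell $a$ and removes it in cell $b>a$. Its contribution at the end of cell $\ell$ is $V\one[a\le\ell<b]$. We use two kinds of jobs.

The first kind consists of $(a,a+2p,\Delta_a)$ for every cell $a$. The index of this job is the phase of $a$. Together these jobs contribute $\Gamma_\ell-\Gamma_{\ell-2p}$.

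The second kind cancels the delayed copy. For $u=u_j$ or $u=u'_j$, the sequence $u^\top\Gamma_\ell$ rises from zero to a peak and then falls symmetrically. The peak is at $\ell_0=jp$ for $u_j$, and at $\ell_0=jp+p/2$ for $u'_j$. For each cell $a$ in which the sequence rises, create the job
\[
\big(a+2p,\ \ 2\ell_0+1-a+2p,\ \ (u^\top\Delta_a)u\big)
\]
with index $j$. By symmetry, the jobs of $u$ contribute $(u^\top\Gamma_{\ell-2p})u$. The jobs of both kinds therefore contribute exactly $\Gamma_\ell$.

We record four properties of the jobs.
\begin{enumerate}
\item[(a)] There are at most $3p$ jobs of index $j$, and their first cells are distinct. Their cells lie in $(j,j+3]$. Their vectors are nonzero, lie in $E_j$, and have norm at most $3R/p$.
\item[(b)] Each cell is an endpoint of at most five jobs: two of the first kind, two that belong to vectors $u_j$, and one that belongs to a vector $u'_j$.
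\item[(c)] If $\ell$ is an endpoint of a job with vector $V$, then $|V^\top\Gamma_\ell|\le\frac{3R}{2p}\|V\|$. At the first cell of a job of the first kind, this is \eqref{eq:tangent}. At every other endpoint the inner product is zero. Indeed, for a job of index $j$, either $\Gamma_\ell\in E_{j+2}$, or $\Gamma_\ell\in E_{j+1}$ and $V$ is a multiple of $u_j$.
\item[(d)] A job whose vector is not orthogonal to $E_j$ has index $j-1$, $j$ or $j+1$. Both of its cells therefore lie in $W_j$.
\end{enumerate}

Only the indices $-2,\ldots,M-1$ contribute during $[0,M]$, and we discard the others. By \eqref{eq:params}, the number $N$ of remaining jobs satisfies $N\le9pM\le36c_0\nu$ and $Nh\le72c_0n$. Also $n/(2560p^2)\ge ch\nu^{1/3}$. For small $c_0$ and large $\nu$, Lemma~\ref{lem:staff} assigns $h$ drivers from outside $B$ to the pair of cells of each job. It fails with probability at most $\exp(-c\nu^{1/3})$.

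\paragraph{The data and the approximate run.}
Sleepers have the vectors \eqref{eq:sleepers} and label $1$. A driver of the job $(a,b,V)$ has $x_i=V/\|V\|$ and label $0$. Unused examples have $x_i=0$ and label $0$. By \eqref{eq:sleepers}, $A\one_B=\one_B=y$. Hence $\alpha^*=\one_B$ and $e^{(0)}=-\one_B$.

Let $\tilde e_i=-1$ at all times for sleepers, and $\tilde e_i=0$ for unused examples. For a driver, let $\tilde e_i=\|V\|/(h\sqrt q)$ from its ring in cell $a$ until its ring in cell $b$, and let $\tilde e_i=0$ otherwise. Each coordinate changes only at its own rings. For $0\le\ell\le Mp$, the vector $\tilde v=\sum_i\tilde e_iz_i$ equals $\Gamma_\ell$ at the end of cell $\ell$. By (b), within that cell $\tilde v-\Gamma_\ell$ is a combination of at most five job vectors, with coefficients in $[-1,1]$.

\paragraph{Residuals.}
We bound $(A\tilde e)_i=\tilde e_i+z_i^\top\tilde v$ at each ring in $(0,M]$. It is zero for unused examples. Sleepers and drivers have $A_{ii}=1+q$.

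A sleeper has $z_i=R^{-1}\sum_j\chi_{ij}u_j$. If it rings in cell $\ell$, then $z_i^\top\Gamma_\ell=\cos^2\theta+\sin^2\theta=1$. By (a), every job vector satisfies $|z_i^\top V|\le\sqrt2\|V\|/R\le3\sqrt2/p$. The residual is therefore at most $22/p$ in absolute value.

A driver of index $j$ has zero residual outside $W_j$, by (d). Inside $W_j$ it has two rings. There, (c) and $hq\ge1$ bound the absolute residual by
\[
\frac{3R}{ph\sqrt q}+\sqrt q\,\Big(\frac{3R}{2p}+\frac{15R}{p}\Big)\le\frac{20\sqrt q\,R}{p}=\frac{20\sqrt{M+1}}p .
\]

At time $0$, at most $6p$ jobs are in progress. Thus
\[
\|e^{(0)}-\tilde e^{(0)}\|_A^2\le R^2+6ph\cdot\frac{9R^2}{p^2h^2q}\le CR^2 .
\]
There are at most $n$ drivers. For every $t\le nM/16$, Lemma~\ref{lem:shadow} and \eqref{eq:params} now give
\[
\|e^{(t)}-\tilde e^{(t)}\|_A^2\le CR^2+\frac{CnM}{p^2(1+q)}\le\frac{CnM}{k_*}\le\frac n{100},
\]
provided that $c_0$ is small enough.

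On the coordinates in $B$, the vector $e^{(t)}-\tilde e^{(t)}$ equals $\alpha^{(t)}$. Since $A\succeq I$, every $\alpha$ in the convex hull of these iterates has $\|\alpha_B\|\le\sqrt n/10$. We conclude that
\[
\epsilon_D(\alpha)\ge\frac1{2n}\|\alpha_B-\one_B\|^2\ge\frac12\Big(\frac1{\sqrt5}-\frac1{10}\Big)^2>\frac1{20}.
\]
This proves the theorem. \qed

\end{document}
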